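\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Memory Stack That Reproduces Integral Action for All Signals and All Time Needs Quadratic Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memory-based adaptive controllers use a finite stack of recorded samples where an integral law would use the entire past. This paper determines how long the stack must be for the two to act alike. The weighted information matrix of the stack is required to stay within a factor $D$ of the information matrix of all past samples, for every bounded regressor sequence in $\mathbb{R}^p$. The recording policy may have unlimited side information and may change its weights freely, but it cannot recall a deleted sample. On an unbounded horizon, the least stack length is shown to be of order $p^2$ for every fixed $D$, the same order as for exact reproduction. Further, a stack of length $m\geq p$ must have $D\geq 2^{\lfloor cp^2/(m\log p)\rfloor}$, with $c>0$ an absolute constant. These are worst-case bounds, obtained on doubly exponential horizons. For a known horizon $T$ and a fixed positive additive tolerance, a deterministic policy is designed that achieves relative accuracy $\varepsilon$ with $O(p\,\varepsilon^{-2}(\log\log T)^2)$ samples.
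\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} model reference adaptive control (MRAC), the classical update laws drive the controller gains to their ideal values only under persistence of excitation (PE) \cite{Nar,Boyd}. Two forms of memory relax this requirement. Integral laws accumulate the information matrix of the regressor over the past \cite{Kreis,Guay}. Concurrent learning instead keeps a finite stack of recorded points and replays them \cite{CL}. Since the convergence rate depends on the recorded points, the stack is often revised online, for example by singular value maximization \cite{SVM}.

Basu Roy, Bhasin and Kar \cite{Roy} used two such stacks to solve the MRAC problem with unknown plant matrices and without state derivatives. In their Remark 3, they compare the stack with integral control, observe that it retains only a nonlinearly sampled part of the past, and leave the relation between the two for future research. Once the rank condition holds, both forms of memory give convergence. The remaining question is quantitative: how many recorded points are needed to supply, in every direction of the parameter space, the corrective action of the entire past?

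For a regressor of dimension $p$, the literature on spectral sparsification suggests a nearly linear answer. If all data are available at once, $O(p/\varepsilon^2)$ weighted samples give relative accuracy $\varepsilon$ \cite{BSS}. For a sequence fixed in advance, random resparsification needs $O(p\,\varepsilon^{-2}\log p)$ stored samples and succeeds at a given time with high probability \cite{KPPS}. For graph streams of polynomial length and weights, the overhead has been reduced to a power of $\log\log p$ \cite{CWXZ}. Online selection, including selection from adaptively chosen samples, is treated in \cite{CMP,BDM,Book}, with a number of samples that grows logarithmically with the conditioning of the data. This growth is necessary when deletion is forbidden \cite{CMP}, but that lower bound does not apply to a stack, which can overwrite its contents. A length that suffices for all time is $p(p+1)/2$, by Carath\'eodory's theorem, and it gives exact reproduction (see, e.g., \cite{MJF}).

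The main contribution of this paper is to show that the order $p^2$ cannot be improved when the guarantee must hold for all bounded signals and all time, even if an arbitrarily large fixed error factor is accepted (Theorem 1). Below the length $p^2/\log p$, the worst-case error factor grows exponentially (Theorem 2). Both results cover every recording rule and every choice of nonnegative weights. On a known finite horizon the situation is different, and a deterministic policy with nearly linear length is given (Theorem 3).

\section{Memory-Based MRAC and Integral Action}
Consider the plant $\dot x=Ax+Bu$ and the reference model $\dot x_m=A_mx_m+B_mr$, where $x\in\mathbb{R}^n$, $u,r\in\mathbb{R}^d$ and $A_m$ is Hurwitz. Let $\omega=[x^T,r^T]^T\in\mathbb{R}^p$, $p=n+d$, and $u=K^T\omega$. Assume that a matching gain $K^*$ exists, and define $e=x-x_m$ and $\tilde K=K-K^*$. After the plant has been identified, the architecture of \cite{Roy} leads to an error system of the form
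\begin{align}
\dot e&=A_me+B\tilde K^T\omega \nonumber\\
\dot{\tilde K}&=-\Gamma\big(\omega e^TPB+k_\phi S\tilde K\big) \label{eq:law}
\end{align}
where $A_m^TP+PA_m=-Q$, the matrices $P,Q,\Gamma$ are positive definite, $k_\phi>0$, and $S$ is the information matrix of the stack. The function $\mathcal V=\frac12e^TPe+\frac12\tr(\tilde K^T\Gamma^{-1}\tilde K)$ satisfies
\begin{equation}\label{eq:Vdot}
\dot{\mathcal V}=-\tfrac12e^TQe-k_\phi\tr(\tilde K^TS\tilde K).
\end{equation}

Let $\omega_k=\omega(t_k)/\max(1,|\omega(t_k)|)$ be the normalized samples at equally spaced instants $t_k$. The sampled integral law is \eqref{eq:law} with $S$ replaced by
\begin{equation}
\Omega_k\triangleq\sum_{j\le k}\omega_j\omega_j^T .
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $p\geq2$.

\begin{mydef}
A \emph{recording policy of length $m$} starts from $I_0=\emptyset$. After the $k$-th sample, it selects a set $I_k\subseteq I_{k-1}\cup\{k\}$ with $|I_k|\le m$ and weights $w_{j,k}\ge0$, and forms
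\begin{equation}
S_k\triangleq\sum_{j\in I_k}w_{j,k}\,\omega_j\omega_j^T .
\end{equation}
The selection may be any function of $\omega_1,\dots,\omega_k$. The samples in $I_k$ are said to be \emph{held}.
\end{mydef}

The stacks of \cite{CL,SVM,Roy} correspond to equal weights. Definition 1 also allows the policy to know $\Omega_k$ and to optimize all weights again at every step.

\begin{mydef}
Fix a tolerance $\delta\in[0,1]$. A policy has \emph{distortion} $D\ge1$ on the horizon $T\le\infty$ if
\begin{equation}\label{eq:dist}
\Omega_k-\delta I\preceq S_k\preceq D\,\Omega_k+\delta I
\end{equation}
for all $k\le T$ and all sequences with $|\omega_j|\le1$.
\end{mydef}

By \eqref{eq:Vdot}, condition \eqref{eq:dist} says that, for every parameter error, the stack dissipates at least as much as the integral law and at most $D$ times as much, up to the tolerance. The lower inequality gives the stack the guaranteed convergence rate of the integral law. The upper inequality prevents this rate from being obtained by high gain.

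\section{Stack Length Required for Integral Action}
\subsection{A Virtual Experiment}
Apart from the tolerance, \eqref{eq:dist} does not depend on the coordinates. Moreover, strong excitation in a direction makes the earlier data negligible in that direction. These two facts allow the lower bounds to be proved in a simpler setting.

In the \emph{virtual experiment}, every sample $j$ emitted so far carries a vector $v_j\in\mathbb{R}^{p-1}$, whose coordinates are called \emph{registers}. An experimenter observes which samples are held and makes moves of two kinds:
\begin{enumerate}
\item emit a new sample with a vector of its choice;
\item apply one linear map, possibly singular, to the vectors of all samples emitted so far.
\end{enumerate}
In particular, a multiple of one register can be added to another, and a register can be erased, i.e., set to zero for all samples. After each emission the policy may delete samples. At most $m$ remain held, and deleted samples never return.

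\begin{lem}\label{lem:real}
Let $D_0\ge2$ and $N\ge\max(p,D_0)$. Suppose that, whatever the deletions, the experimenter can reach the following position in at most $N$ moves, using vectors and maps of norm at most $N$. For some linear maps $X,Y$ of norm at most $N$, the vectors $\xi_j=X[1,v_j^T]^T$ and the scalars $y_j=Y[1,v_j^T]^T$ satisfy
\begin{equation}\label{eq:cert}
\sum_j|\xi_j|^2\le1,\qquad |\xi_j|\ge|y_j|\ \text{ for every held } j,
\end{equation}
and $\sum_jy_j^2\ge D_0$, where the sums run over all emitted samples. Then no policy of length $m$ has distortion $D_0/2$ on the horizon $\exp(C'N^3)$, where $C'$ is an absolute constant.\footnote{The proof is given in the Appendix.}
\end{lem}

Both constructions below visit the leaves of a complete binary tree of depth $H$ from left to right. Each leaf has one ancestor at each level $h=1,\dots,H$. The leaf \emph{turns left} or \emph{turns right} at that ancestor according to the child that contains it. A node is \emph{completed} when its last leaf has been processed. The following fact is used repeatedly: the left children of the nodes at which a leaf turns right are pairwise disjoint, and they are all completed before that leaf is visited. Their samples therefore compete for the stack. Recursive competition for storage is also the basis of the lower bound for quantile summaries in \cite{CV}.

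\subsection{The Least Length Is Quadratic}
\begin{theorem}\label{th:quad}
There is an absolute constant $C$ such that the following statements hold, with $T_p\triangleq\exp(\exp(Cp))$.
\begin{enumerate}
\item[(i)] A policy of length $p(p+1)/2$ achieves $S_k=\Omega_k$ for all $k$.
\item[(ii)] For every $\delta\in[0,1]$, if a policy of length $m\ge p$ has distortion $D$ on the horizon $T_p$, then
\begin{equation}
m\geq\frac{p^2}{400\,D}.
\end{equation}
\end{enumerate}
Hence, for every fixed $D$, the least length on the unbounded horizon is $\Theta(p^2)$ as $p\to\infty$.
\end{theorem}
\begin{proof}
Statement (i) is the classical Carath\'eodory argument. Append each sample with weight one. If more than $p(p+1)/2$ samples are then held, the matrices $\omega_j\omega_j^T$ are linearly dependent. Move the weights along this dependence until one vanishes, and delete that sample.

For (ii), assume $m\le p^2/400$, since the claim is otherwise trivial. Then $p\ge400$. Define
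\[
\kappa=\lceil5m/p\rceil\le6m/p,\qquad H=p-1-\kappa\ge0.98p .
\]
It follows that $m/\kappa\le H/4$. The registers are the scalars $u_1,\dots,u_H$ and a vector $s\in\mathbb{R}^\kappa$.

\emph{Emission.} Leaves with fewer than $H/2$ right turns emit nothing. Every other leaf emits one sample with $s=0$, and with $u_h=1$ or $u_h=-1$ according as it turns right or left at level $h$. At least $2^{H-1}$ samples are emitted. The experimenter gives each sample a colour in $\{1,\dots,\kappa\}$, choosing one that is least frequent among the samples held just before the emission. At most $m/\kappa$ of those samples have this colour.

\emph{Completion.} When a node $\nu$ of level $h$ is completed, define $c_\nu\in\{0,1\}^\kappa$ as follows. Its $i$-th entry is one exactly when the right child of $\nu$ contains a held sample of colour $i$ and the left child does not. Add $c_\nu u_h$ to $s$, and erase $u_h$.

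Let $\chi_\nu$ equal $1$ on the right child of $\nu$, $-1$ on its left child, and $0$ elsewhere. At the end, the sample emitted at leaf $j$ has
\[
s_j=\sum_\nu\chi_\nu(j)\,c_\nu .
\]
The functions $\chi_\nu$ are orthogonal on the set of all leaves, and their squared norms add up to $2^HH$. Extending the sum from the emitting leaves to all leaves gives
\begin{equation}\label{eq:haar}
\sum_j|s_j|^2\le2^HH\kappa .
\end{equation}

Now let $j$ be held at the end, and let $i$ be its colour. Then $j$ was held when each of its ancestors $\nu$ was completed. If $j$ turns left at $\nu$, then $c_\nu(i)=0$. If it turns right, then $c_\nu(i)=1$, unless the left child contains a held sample of colour $i$. Such a sample was already held just before $j$ was emitted. Since these left children are disjoint, there are at most $m/\kappa$ exceptions. Therefore
\begin{equation}\label{eq:spike}
|s_j|\ge s_j(i)\ge H/2-m/\kappa\ge H/4 .
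\end{equation}

Set $\xi_j=s_j/\sqrt{2^HH\kappa}$ and $y_j=(H/4)/\sqrt{2^HH\kappa}$. Inequalities \eqref{eq:haar} and \eqref{eq:spike} give \eqref{eq:cert}, and
\[
\sum_jy_j^2\ge\frac{H}{32\kappa}\ge\frac{p^2}{200m}\triangleq D_0\geq2 .
\]
Lemma \ref{lem:real}, with $N=2^{p+1}$, proves (ii).

Finally, a policy of length less than $p$ is also a policy of length $p$. By (ii), it cannot have distortion $D$ when $p>400D$. This proves the last statement.
\end{proof}

\subsection{Exponential Distortion of Shorter Stacks}
Theorem 1 leaves open whether a stack of length $O(p)$ could have a distortion that is polynomial in $p$. The next result excludes this.

\begin{theorem}\label{th:exp}
There is an absolute constant $c>0$ such that, for every $\delta\in[0,1]$, a policy of length $m\ge p$ with distortion $D$ on the horizon $T_p$ satisfies
\begin{equation}
D\ge2^{\lfloor c\,p^2/(m\log p)\rfloor}.
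\end{equation}
Here the constant $C$ in $T_p$ is taken sufficiently large.
\end{theorem}
\begin{proof}
The proof nests $G$ trees. Each takes a position satisfying \eqref{eq:cert} as its input and, on average, multiplies $\sum_j y_j^2$ by a constant. Let $\theta=2^{-18}$ and
\[
\mu=\lceil80m/p\rceil,\quad H=\lceil C_0\mu\log p\rceil,\quad G=\lfloor p/(10H)\rfloor,
\]
where $C_0$ is a large absolute constant. In particular, $H\ge\theta^{-6}\mu$. It suffices to prove $D\ge2^G$, and $G\geq1$ may be assumed. Then $m\le p^2$ and $G\ge p/(20H)$.

\textbf{Step 1: labels.} The restricted isometry property of random sign matrices \cite{RIP} gives the following fact. If $H$ is at least an absolute constant times $\mu\log m$, there are unit vectors $b_1,\dots,b_m\in\mathbb{R}^H$ such that
\[
\Big|\sum_i\alpha_ib_i\Big|\ge|\alpha|/2
\]
for every $\alpha$ with at most $\mu$ nonzero entries. A sample that enters the stack is given one of these vectors that is not in use. It keeps this \emph{label}, denoted $b(j)$, until it is deleted.

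For any set of at most $\mu$ held samples and any numbers $\sigma_j\in[-1,1]$, the minimum-norm solution $z$ of the equations below therefore satisfies
\begin{equation}\label{eq:interp}
b(j)^Tz=\sigma_j\ \text{ for all $j$ in the set},\qquad|z|^2\le4\mu .
\end{equation}

\textbf{Step 2: runs.} A \emph{run of order $g$} emits finitely many samples and ends with output registers $\xi\in\mathbb{R}^{2H}$ and $y\in\mathbb{R}$. These vanish on all other samples and satisfy \eqref{eq:cert}. The \emph{value} of the run is $V=\sum_jy_j^2$.

A run of order $0$ emits one sample with $|\xi|=y=1$ and with all other registers zero. Its value is one. A run of order $g\ge1$ traverses a tree of depth $H$ and performs $H^2$ runs of order $g-1$, called its \emph{subruns}, at every leaf. It thus has $Z\triangleq2^HH^2$ subruns.

\textbf{Step 3: spreading the output of a subrun.} At the end of a subrun, choose $W\in\mathbb{R}^{H\times2H}$ with $\|W\|_F\le4H$ such that the vectors $a_j=W\xi_j$ of its samples satisfy
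\begin{equation}\label{eq:W1}
\sum_j|a_j|^2\le2H
\end{equation}
and, for every held sample $j$ of the subrun,
\begin{align}
&|a_j|^2\ge H|\xi_j|^2/2, \label{eq:W2}\\
&|a_j(h)|\ge\theta|\xi_j|\ \text{ for all but at most $2\theta H$ indices $h$.}\label{eq:W3}
\end{align}
To see that $W$ exists, take independent standard Gaussian entries. By Markov's inequality, the norm bound fails with probability at most $1/8$, and \eqref{eq:W1} with probability at most $1/2$. For one sample, the chi-square and binomial tail bounds show that \eqref{eq:W2} and \eqref{eq:W3} fail with probabilities at most $e^{-H/16}$ and $e^{-\theta H/3}$. There are at most $p^2$ held samples, so the total failure probability is below one for large $C_0$.

Changing the signs of rows of $W$ preserves these properties. Let $O'$ be the off-diagonal part of $\sum_ja_ja_j^T$, and let $O$ be the sum of these parts over the earlier subruns of the same leaf. Under independent random row signs, $\tr(OO')$ has mean zero. Choose signs for which it is nonpositive. Then $\|O+O'\|_F^2\le\|O\|_F^2+4H^2$.

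Consequently, the matrix $M=\sum_{j\in\text{leaf}}a_ja_j^T$ has trace at most $2H^3$, and its off-diagonal part has Frobenius norm at most $2H^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:leaf}
\sum_{h,h'}|M_{hh'}|\le4H^3 .
\end{equation}

\textbf{Step 4: the output of a run.} Call a node \emph{light} if, at its completion, at most $\mu$ samples of its left child are held. Otherwise call it \emph{heavy}. When a light node $\nu$ of level $h$ is completed, use \eqref{eq:interp} to choose $c_\nu$ with $|c_\nu|^2\le4\mu$ and
\[
b(j)^Tc_\nu=\operatorname{sign}a_j(h)
\]
for every held sample $j$ of its left child.

For a sample $j$, let $\nu(j,h)$ be its ancestor at level $h$. Let $J_j$ be the set of levels at which it turns left at a light node, and put $f_j=|J_j|/H$. These objects depend only on the leaf of $j$. Define
\begin{align}
s_j&=\sum_{h\in J_j}a_j(h)\,c_{\nu(j,h)}, \nonumber\\
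\xi_j'&=\Big(\frac{s_j}{\sqrt{32\mu HZ}},\ \frac{a_j}{\sqrt{4HZ}}\Big),\qquad
y_j'=\frac{1+f_j/\theta}{4\sqrt{8Z}}\,y_j. \label{eq:out}
\end{align}
The output of the run is $(\xi',y')$.

This output is produced by legal moves with $4H+1$ registers, initially zero: $s,a\in\mathbb{R}^H$, a scalar $\bar y$, and scalars $u_h,\bar u_h$ for each level.
\begin{itemize}
\item After a subrun, add $W\xi$ to $a$ and $y$ to $\bar y$. For each level $h$ at which the current leaf turns left, add $(W\xi)(h)$ to $u_h$ and $y$ to $\bar u_h$. Erase the registers of the subrun.
\item On completing a node $\nu$ of level $h$, add $c_\nu u_h$ to $s$ and $\bar u_h/(\theta H)$ to $\bar y$ if $\nu$ is light. In either case, erase $u_h$ and $\bar u_h$.
\item At the end, scale $s$, $a$ and $\bar y$ as in \eqref{eq:out}.
\end{itemize}
Only one run of each order is active at a time. A run of order $G$ therefore needs at most $(G+1)(4H+1)\le9GH\le p-1$ registers.

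\textbf{Step 5: the output satisfies \eqref{eq:cert}.} By \eqref{eq:leaf} and $|c_\nu|^2\le4\mu$, the sum of $|s_j|^2$ over one leaf is at most $16\mu H^3$. Over the whole run,
\[
\sum_j|s_j|^2\le16\mu HZ,\qquad\sum_j|a_j|^2\le2HZ,
\]
so that $\sum_j|\xi'_j|^2\le1$.

Let $j$ be a sample of the run that is held at its end. It has been held, with the same label, since its emission. Two cases arise.

\emph{Case 1:} $f_j\le3\theta$. By \eqref{eq:W2} and $|\xi_j|\ge|y_j|$,
\[
|\xi'_j|\ge|\xi_j|/\sqrt{8Z}\ge|y_j'| .
\]

\emph{Case 2:} $f_j>3\theta$. By the choice of the $c_\nu$ and \eqref{eq:W3},
\[
|s_j|\ge b(j)^Ts_j=\sum_{h\in J_j}|a_j(h)|\ge\theta^2H|\xi_j| .
\]
Using $H\ge\theta^{-6}\mu$ and $1+f_j/\theta\le2/\theta$,
\[
|\xi_j'|\ge\frac{\theta^2\sqrt{H/\mu}}{2\sqrt{8Z}}|\xi_j|\ge\frac{|y_j|}{2\theta\sqrt{8Z}}\ge|y'_j| .
\]

\textbf{Step 6: growth of the value.} By \eqref{eq:out}, the value of a run is the average of $2^{-7}(1+f/\theta)^2V$ over its subruns. Convexity gives $1+f/\theta\ge\theta^{-f}=2^{18f}$ for $f\in[0,1]$. By Jensen's inequality, the binary logarithm of the value is at least the average of $\log_2V+36f-7$ over the subruns.

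Fix a finished run of order $G$, so that every node of every tree is already light or heavy. Descend through it at random: toss a fair coin at each node, choose a uniformly random subrun at each leaf, and continue until a single sample is reached. The descent meets $GH$ internal nodes. Let $\Lambda$ be the number of its left turns at light nodes. Iterating the preceding inequality gives
\begin{equation}\label{eq:value}
\log_2V_G\ge36\,\mathbb{E}[\Lambda]/H-7G .
\end{equation}

Consider the heavy nodes at which a given descent turns right. Their left children are disjoint. Each of these children has more than $\mu$ held samples just before the sample at the end of the descent is emitted, because it still has that many at a later time. Hence there are at most $m/\mu$ such nodes.

At every node, left and right turns are equally likely. The expected number of left turns at heavy nodes is therefore also at most $m/\mu\le p/80\le GH/4$. It follows that
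\[
\mathbb{E}[\Lambda]\ge GH/2-GH/4=GH/4,
\]
and \eqref{eq:value} yields $V_G\ge4^G$.

The experiment emits $Z^G\le8^{GH}\le8^{p/10}$ samples and makes a proportional number of moves. All its maps have norms bounded by a fixed polynomial in $p$. Lemma \ref{lem:real}, with $D_0=4^G$ and $N=e^{O(p)}$, gives $D>4^G/2\ge2^G$.
\end{proof}

\begin{remark}
On the unbounded horizon, Theorem 2 shows that any distortion polynomial in $p$ requires a length of order at least $p^2/\log^2p$. A stack of length $O(p)$, which is enough for the rank condition, has a distortion whose logarithm is of order at least $p/\log p$. The constants have not been optimized.
\end{remark}

\begin{remark}
The sequences used above can occur in the MRAC loop. If $(A_m,B_m)$ is controllable, $K=K^*$ and $e=0$, a bounded piecewise continuous reference can give $[x^T(t_k),r^T(t_k)]^T$ any prescribed values in the unit ball. The proofs also hold for every realization of a randomized policy, provided the signal may depend on the current contents of the stack.
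\end{remark}

\begin{remark}
The theorems count recorded samples. They do not restrict a memory of synthetic points, such as the columns of a square root of $\Omega_k$. Nor do they deny parameter convergence with a short stack. They limit how closely its action can follow that of the integral law. A scalar gain such as $k_\phi$ in \cite{Roy} rescales all directions equally and cannot reduce the distortion.
\end{remark}

\section{A Short Stack on a Finite Horizon}
The horizon $T_p$ is very long. This section shows that, with a positive tolerance, a long horizon is needed to defeat a well-designed stack.

The design uses the two barriers of \cite{BSS} in the online form of \cite{CMP}, power potentials as in \cite{ALO,LS}, and repeated thinning as in \cite{KPPS}. The additional ingredient is a reserve attached to each held sample, which pays for a limited number of thinning steps.

\begin{lem}\label{lem:pot}
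Let $q\ge2$ be an integer, $M,U\succ0$, $v\ne0$, and $\Phi(M,U)\triangleq\tr\,(U^{-1}M)^q$.
\begin{enumerate}
\item[(a)] With $M_1=M+vv^T$ and $U_1=U+vv^T$,
\[
\Phi(M_1,U_1)+v^TU_1^{-1}v\le\Phi(M,U)+2\log\frac{\det M_1}{\det M}.
\]
\item[(b)] Let $\ell=v^TU^{-1}v$. The function $\psi(\tau)=\Phi(M,U-\tau vv^T)$ is increasing for $\tau<1/\ell$. If $|\tau|\ell\le1/(4q)$, then
\[
\psi(\tau)\le\psi(0)+\psi'(0)(\tau+2q\ell\tau^2).
\]
\end{enumerate}
\end{lem}

The proof is given in the Appendix.

\begin{theorem}\label{th:up}
Let $0<\varepsilon\le1/2$, $0<\delta\le1$ and $T<\infty$ be given, and let
\[
q=\max\big\{2,\ \big\lceil\log_2\big(1+4\log(1+T/\delta)\big)\big\rceil\big\}.
\]
There is a deterministic policy of length at most $224\,p\,q^2/\varepsilon^2$ with distortion $(1+\varepsilon)/(1-\varepsilon)$ on the horizon $T$.
\end{theorem}
\begin{proof}
Each held sample has a weight $w_j$ and a counter $h_j\in\{0,\dots,q\}$. Omitting the time index, define $M=\delta I+\Omega$, $\lambda=\varepsilon^2/(16q^2)$ and
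\begin{align*}
R&=\frac{\varepsilon}{2q}\sum_j(q-h_j)\,w_j\omega_j\omega_j^T,\\
U_\pm&=\frac2\varepsilon\big[\varepsilon M\pm(\Omega-S)-R\big],\\
\ell_j&=w_j\,\omega_j^T(U_+^{-1}+U_-^{-1})\omega_j,\\
\Psi&=\Phi(M,U_+)+\Phi(M,U_-)+\lambda\sum_{j:\,h_j\ge1}2^{h_j-1},
\end{align*}
where the sums run over the held samples. Initially $U_\pm=2\delta I$. Since $R\succeq0$, positivity of $U_\pm$ implies $-\varepsilon M\preceq S-\Omega\preceq\varepsilon M$. The output weights $w_j/(1-\varepsilon)$ then satisfy \eqref{eq:dist} with the stated distortion.

A \emph{trial} with parameter $\pi\in(0,1]$, on a sample with $h_j<q$, has two outcomes. With probability $\pi$, the weight is divided by $\pi$ and the counter is increased by one. Otherwise, the sample is deleted. The probabilities serve only the analysis: the policy takes whichever outcome of positive probability has the smaller $\Psi$. Zero samples are ignored, and every other sample is processed as follows.
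\begin{enumerate}
\item Append it with $w_j=1$ and $h_j=0$, and perform a trial on it with $\pi=\min(1,\ell_j/\lambda)$.
\item While some held sample has $h_j<q$ and $\ell_j\le\lambda/2$, perform a trial on it with $\pi=1/2$.
\end{enumerate}
The loop terminates because the counters are bounded.

\emph{Effect of a trial.} Let $\zeta$ equal $1/\pi$ if the sample is kept and $0$ otherwise. The trial subtracts $\tau_\pm w_j\omega_j\omega_j^T$ from $U_\pm$, where
\[
\tau_\pm=\frac2\varepsilon\Big(\pm1+\frac{\varepsilon(q-h_j-1)}{2q}\Big)(\zeta-1)-\frac1q .
\]
The large parenthesis has modulus at most $5/4$. Thus
\[
\mathbb{E}\tau_\pm=-\frac1q,\qquad|\tau_\pm|\le\frac4{\varepsilon\pi},\qquad\mathbb{E}\tau_\pm^2\le\frac8{\varepsilon^2\pi}.
\]
If $\pi=1$, both $U_\pm$ increase, so neither $\Phi(M,U_\pm)$ increases. In every other trial $\ell_j\le\pi\lambda$, so that $|\tau_\pm|\ell_j\le1/(4q)$ and both outcomes preserve $U_\pm\succ0$. Moreover,
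\[
\mathbb{E}(\tau_\pm+2q\ell_j\tau_\pm^2)\le-\frac1q+\frac{16q\lambda}{\varepsilon^2}=0 .
\]
By Lemma \ref{lem:pot}(b), no trial increases $\Phi(M,U_\pm)$ in expectation. The expectation of the last term of $\Psi$ increases by $\lambda\pi\le\ell_j$ in step 1 and is unchanged in step 2.

\emph{Bound on $\Psi$.} Appending $\omega_j$ adds $\omega_j\omega_j^T$ to each of $M$, $U_+$ and $U_-$. Apply Lemma \ref{lem:pot}(a) to both barriers. Its two extra terms add up to $\ell_j$ and pay for step 1. Processing a sample therefore increases $\Psi$ by at most four times the increase of $\log\det M$. Hence
\[
\Psi\le p+4p\log(1+T/\delta)\le p\,2^q .
\]

\emph{Length.} At most $\Psi/(\lambda2^{q-1})\le2p/\lambda$ held samples have $h_j=q$. After step 2, all the others have $\ell_j>\lambda/2$. Since $S\preceq\frac32M$, the power mean inequality for the $2p$ eigenvalues of $U_\pm^{-1}M$ gives
\[
\sum_j\ell_j\le\frac32\sum_\pm\tr(U_\pm^{-1}M)\le3p\Big(\frac\Psi{2p}\Big)^{1/q}\le6p .
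\]
The total number of held samples is at most $14p/\lambda=224pq^2/\varepsilon^2$.
\end{proof}

\begin{remark}
For $D=3$, $\delta=1$ and large $p$, the length in Theorem 3 stays below the bound of Theorem 1(ii) up to a horizon $\exp(\exp(c'\sqrt p))$, with $c'>0$. The horizon in Theorem 1 must therefore be doubly exponential in a power of $p$. The policy of Theorem 3 stores $\Omega_k$ in addition to the stack, as Definition 1 permits.
\end{remark}

\section{Conclusion}
A quantitative answer is given to the question of how a memory stack relates to integral action. To follow the integral law within a fixed factor, for all bounded regressors and all time, a stack needs $\Theta(p^2)$ recorded samples, and that order already allows exact reproduction. Substantially shorter stacks have exponentially large worst-case distortion, whatever their recording rule. On a known finite horizon with a positive tolerance, a deterministic policy needs only $O(p\,\varepsilon^{-2}(\log\log T)^2)$ samples. It remains open whether the exponent in Theorem 2 is attained, and what the exact dependence on a finite horizon is.

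\appendix
\begin{proof}[Proof of Lemma \ref{lem:real}]
Suppose that a policy has distortion $D=D_0/2$. Define $\iota=1/(40N^2)$ and $\eta=\iota\,(2N)^{-N-1}$. The virtual experiment is simulated with an invertible matrix $F$, initially $\eta I_{p-1}$.

When the experimenter applies a map $L$, raise to $\eta$ all singular values of $L$ that are smaller than $\eta$. The result $\tilde L$ satisfies $\|\tilde L-L\|\le\eta$ and $\|\tilde L^{-1}\|\le1/\eta$. Replace $F$ by $\tilde LF$.

When the experimenter emits $v$ as sample $j$, form
\[
\bar\omega_j=[\eta^{-1},(F^{-1}v)^T]^T,\qquad n_j=\lceil|\bar\omega_j|^2\rceil .
\]
Present to the policy $n_j$ copies of $\bar\omega_j/\sqrt{n_j}$. These have norm at most one and add $\bar\omega_j\bar\omega_j^T$ to $\Omega$. Once all copies have been presented, regard $j$ as held for as long as one of them is held. This is a legal deletion rule for the virtual experiment. Since $\|F^{-1}\|\le\eta^{-N-1}$, the number of real samples is at most
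\[
N(1+2N^2\eta^{-2N-2})\le\exp(C'N^3).
\]

Let $\bar F=\operatorname{diag}(\eta,F)$. The difference between $\bar F\bar\omega_j$ and $[1,v_j^T]^T$ is zero at emission. A map applied after $k$ moves multiplies its norm by at most $N+1$ and adds at most $\eta N^k$. By induction, the final difference is at most $\eta(2N)^{N+1}=\iota$. Also $\|\bar F\|\le\iota$. Hence $\hat\xi_j=X\bar F\bar\omega_j$ and $\hat y_j=Y\bar F\bar\omega_j$ are within $N\iota$ of $\xi_j$ and $y_j$.

At the end, $S=\sum_jw_j\bar\omega_j\bar\omega_j^T$, with nonnegative weights supported on the held samples. The first diagonal entry of \eqref{eq:dist} gives $\sum_jw_j\le DN+\eta^2\le N^2$. Multiplying \eqref{eq:dist} on the left by $Y\bar F$ or $X\bar F$, on the right by its transpose, and taking traces gives
\begin{align*}
\sum_j\hat y_j^2&\le\sum_jw_j\hat y_j^2+N^3\iota^2,\\
\sum_jw_j|\hat\xi_j|^2&\le D\sum_j|\hat\xi_j|^2+N^3\iota^2 .
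\end{align*}
Minkowski's inequality and \eqref{eq:cert} now yield
\begin{align*}
\sqrt{D_0}&\le\Big(\sum_jw_jy_j^2\Big)^{1/2}+3N^2\iota\\
&\le\Big(\sum_jw_j|\xi_j|^2\Big)^{1/2}+3N^2\iota\le\sqrt D+6N^2\iota .
\end{align*}
Thus $(1-2^{-1/2})\sqrt{D_0}\le0.15$, which is false.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
(a) Let $M_t=M+tvv^T$ and $U_t=U+tvv^T$ for $t\in[0,1]$. Let $\rho_i>0$ be the eigenvalues of $M_t^{1/2}U_t^{-1}M_t^{1/2}$, and let $\alpha_i$ be the coordinates of $M_t^{-1/2}v$ in an orthonormal eigenbasis. Differentiation gives
\[
\frac{d}{dt}\Phi(M_t,U_t)+v^TU_t^{-1}v=\sum_i\big[q\rho_i^q(1-\rho_i)+\rho_i\big]\alpha_i^2 .
\]
The bracket is at most $2$ for $\rho_i\le1$ and at most $1$ for $\rho_i\ge1$. Further, $\sum_i\alpha_i^2=\frac d{dt}\log\det M_t$ and $v^TU_t^{-1}v\ge v^TU_1^{-1}v$. Integration over $[0,1]$ proves (a).

(b) After a congruence, $M=I$. Let $\beta_i(\tau)=v^T(U-\tau vv^T)^{-i}v$, so that $\beta_1=\ell/(1-\tau\ell)$. Then $\psi'=q\beta_{q+1}>0$. Since $\beta_i$ is log-convex in $i$,
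\[
\psi''=q\sum_{i=1}^{q+1}\beta_i\beta_{q+2-i}\le(q+1)\beta_1\psi' .
\]
Thus $\psi'(\tau)(1-\tau\ell)^{q+1}$ is nonincreasing. Integration gives, for either sign of $\tau$,
\[
\psi(\tau)-\psi(0)\le\psi'(0)\,\frac{(1-\tau\ell)^{-q}-1}{q\ell}.
\]
For $|z|\le1/(4q)$, Taylor's theorem gives $(1-z)^{-q}\le1+qz+2q^2z^2$. Taking $z=\tau\ell$ proves (b).
\end{proof}

\end{document}
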